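# THE PRICE OF AN UNKNOWN DOMAIN IN ONLINE OPTIMIZATION WITH APPROXIMATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kakade, Kalai, and Ligett turn any $\alpha$-approximation algorithm for an $n$-dimensional linear minimization problem into an online algorithm with the same ratio. Their reduction also uses a projection or membership oracle for the convex set $\mathcal W$ of weight vectors on which the approximation guarantee holds. We show that this second oracle cannot be removed, and we determine the cost of doing without it. Consider nonnegative costs, full information, and a horizon and number of oracle calls that are at most quasi-polynomial in $n$. The best ratio that a black-box reduction can then achieve without access to $\mathcal W$ is
$$1+\widetilde\Theta\Big(\min\big\{(\alpha-1)n,\ \sqrt{\alpha(\alpha-1)n}\big\}\Big).$$
Thus an exact algorithm loses nothing, while any fixed $\alpha>1$ degrades to about $\sqrt n$. The lower bound allows queries at arbitrary vectors. The upper bound needs the approximation guarantee only on averages of past weight vectors, makes polynomially many calls, and has an additive error that decays like $T^{-1/3}\log T$ over $T$ periods. If one-way functions exist, then for every fixed rational $\alpha>1$ and every $\zeta>0$, a lower bound of $n^{1/2-\zeta}$ holds even for polynomial-time online algorithms that are given the code of the approximation algorithm.

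**Key words.** online linear optimization, approximation algorithms, oracle lower bounds, Lewis weights

**AMS subject classifications.** 68W27, 68W25, 68Q17

## 1. Introduction.

A player who can compute best responses can learn to play a repeated game. This principle goes back to Hannan [12], and Kalai and Vempala [17] made it an efficient reduction from online to offline linear optimization. Kakade, Kalai, and Ligett [16] extended it to approximate best responses. From an offline algorithm with ratio $\alpha$, they build an online algorithm whose average cost is asymptotically at most $\alpha$ times that of the best fixed decision.

An approximation guarantee usually holds only for a restricted class of inputs, such as nonnegative weights or metrics. In [16] this class is a convex set $\mathcal W\subseteq\mathbb R^n$ that contains all the weight vectors the player will face. The reduction generates queries outside $\mathcal W$, and its key geometric step [16, Lemma 3.5] repairs them by projecting onto the cone of $\mathcal W$. It therefore assumes a projection oracle, or a membership oracle from which to build one. This assumption is not always innocent.

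*Example 1 (a domain that is hard to recognize).* Suppose the analysis of a routing heuristic requires the edge lengths to form an $\ell_1$ metric. These metrics form a convex cone, but membership in that cone is NP-complete [3]. An offline user is unaffected, because she only has to run the heuristic on the instance in front of her.

*Example 2 (an unfamiliar opponent).* A player has a routine that responds well to every mixed strategy of her opponent, but she has no description of the opponent's strategy set. She learns about that set only by watching him play.

Can the theorem of [16] be improved so that it uses the approximation algorithm alone? We show that it can when $\alpha=1$, and that it fails badly for every fixed $\alpha>1$. We find the optimal ratio, up to polylogarithmic factors, across the transition between the two cases.

**1.1. Earlier approaches.** Garber [9] and Hazan, Hu, Li, and Li [13] greatly reduced the number of oracle calls in [16]. Their algorithms work with the nonnegative orthant or another known cone. Hannan's perturbations also require an oracle that is valid away from the observed data. For exact best responses in finite games, Li and Tewari [19] obtain vanishing regret by subsampling the history, which anticipates our case $\alpha=1$. We know of no earlier bound on the ratio for $\alpha>1$ when $\mathcal W$ is unavailable.

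Existing lower bounds address other questions. Hazan and Koren [14] treat experts without low-dimensional linear structure. The recent bounds of Weibel et al. [22], Sinha [21], and Aggarwal [1] concern the additive regret with a limited number of calls to an exact linear oracle. There, ratio 1 remains achievable with polynomially many calls. Our bound rules out any ratio much below $\sqrt n$ for every polynomial budget, when $\alpha>1$ is fixed.

Several ingredients of our proofs are borrowed. Assos et al. [2] identified threshold patterns as the structure that governs their online learners, which use an oracle on past data. Blum [4] used cryptography to separate batch from online learning, with examples that reveal secrets in only one direction along an ordering. Our weight vectors combine dyadic sketches [7], Kautz–Singleton codes [18], and decoding by list recovery [11, 15]. We also use the nonblocking matchings of Feldman, Friedman, and Pippenger [8]. Our algorithm uses the online Lewis weights of Woodruff and Yasuda [23] and a separate-or-decompose routine in the style of [5, 9, 13].

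**1.2. Informal statement of results.** Call an online algorithm *domain-blind* if it is given no access to $\mathcal W$. Its $\rho$-*regret* is its average cost minus $\rho$ times the average cost of the best fixed decision. Our bounds are expressed through
$$\psi(\alpha,n)=\min\Big\{(\alpha-1)n,\ \sqrt{\alpha(\alpha-1)n}\Big\}.$$

**1.2.1. Lower bounds.** Our main result, proved in section 3, places no limit on computation other than the number of oracle calls.

RESULT 1.1. *Let $\alpha>1$, and let $n$ be at least a sufficiently large constant times $\log^8(2nQT)$. For some*
$$\rho=1+\Omega\Big(\psi\big(\alpha,\ n/\log^8(2nQT)\big)\Big),$$
*every domain-blind black-box algorithm that makes at most $Q$ calls in $T$ periods has expected $\rho$-regret $\Omega(\min\{1,\rho-1\}/\log(2T))$ on some $n$-dimensional problem with costs in $[0,1]$.*

The obstacle remains when the black box is opened.

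RESULT 1.2. *Assume that one-way functions exist, and fix a rational $\alpha>1$ and $\zeta>0$. There is a family of linear optimization problems with a polynomial-time $\alpha$-approximation algorithm such that, over any polynomial horizon and for all large $n$, every polynomial-time domain-blind algorithm has expected $n^{1/2-\zeta}$-regret at least $1/n$. This holds even if it is given the code of the approximation algorithm.*

**1.2.2. A matching algorithm.** In section 4 we prove the following.

RESULT 1.3. *Suppose costs are nonnegative, weight vectors have norm at most $1$, and decisions have norm at most $R$. There is a domain-blind algorithm that makes $\mathrm{poly}(n,T)$ calls and has expected $\rho$-regret $O(\alpha Rn\,T^{-1/3}\log(2T))$ for*
$$\rho=\alpha+O\big(\psi(\alpha,\ n\log(2T))\big).$$

Suppose $Q$ and $T$ are at most quasi-polynomial in $n$. Since $\alpha-1\le\psi(\alpha,n)$, the two values of $\rho-1$ then agree up to a factor $\mathrm{polylog}(n)$. The hard problems have $R\le n$ after rescaling. So the additive term of Result 1.3 falls below the regret in Result 1.1 once $T$ exceeds a polynomial in $n$, $\alpha$, and $1/(\alpha-1)$. In this sense the optimal ratio is as follows.

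| Offline ratio | With access to $\mathcal W$ [16] | Without access to $\mathcal W$ |
|---|---|---|
| $\alpha=1$ | $1$ | $1$ |
| $0<\alpha-1\le 1/n$ | $\alpha$ | $1+\widetilde\Theta((\alpha-1)n)$ |
| $1/n\le\alpha-1\le1$ | $\alpha$ | $1+\widetilde\Theta(\sqrt{(\alpha-1)n})$ |
| $\alpha\ge2$ | $\alpha$ | $\widetilde\Theta(\alpha\sqrt n)$ |

## 2. Formal definitions.

We use the notation of [16]. Norms are Euclidean.

DEFINITION 2.1. *An $n$-dimensional* linear optimization problem *has a compact convex set $\mathcal W\subseteq\mathbb R^n$, a set $\mathcal S$ of feasible decisions, and a map $\Phi:\mathcal S\to\mathbb R^n$ with compact image. The cost $c(s,w)=\Phi(s)\cdot w$ lies in $[0,1]$ for all $s\in\mathcal S$ and $w\in\mathcal W$. An* $\alpha$-approximation oracle *is a map $A:\mathbb R^n\to\mathcal S$ such that*
$$c(A(w),w)\le\alpha\min_{s\in\mathcal S}c(s,w)\qquad\text{for all }w\in\mathcal W.$$

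Outside $\mathcal W$, the oracle returns a feasible decision with no promise about its quality. We write $K$ for the convex hull of $\Phi(\mathcal S)$.

A sequence $w_1,\dots,w_T\in\mathcal W$ is fixed in advance. On period $t$ the online algorithm plays some $s_t\in\mathcal S$ and then sees $w_t$.

DEFINITION 2.2. *The* $\rho$-regret *is*
$$\frac1T\sum_{t=1}^Tc(s_t,w_t)-\rho\min_{s\in\mathcal S}\frac1T\sum_{t=1}^Tc(s,w_t).$$

DEFINITION 2.3. *A* domain-blind black-box algorithm *is a possibly randomized online algorithm that knows $n$, $\alpha$, $T$, and bounds on the norms of $\mathcal W$ and $\Phi(\mathcal S)$. It can evaluate $\Phi$ freely. It can also make two kinds of* calls: *running $A$ on any vector, and testing whether a proposed decision is feasible.*

*The algorithm is* history-only *if it makes no feasibility tests and, after one call $A(0)$ to get a first decision, runs $A$ only on convex combinations of weight vectors it has seen.*

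Our black-box lower bound holds for all domain-blind algorithms, and our upper bound is history-only.

## 3. Lower bound.

We identify periods with the leaves of a binary tree and give each node a secret key. A decision must show the key of some node, and it pays heavily on all periods after that node's first leaf. The best decision shows the key of the last leaf. The vector $w_t$ reveals only the keys on the path to leaf $t$, so an online algorithm is always a step behind.

The difficulty is that the oracle must answer well on every mixture of the $w_t$, including future ones, without giving away a key. It does so by using only keys that it can decode from the query itself. Nodes whose keys cannot be decoded have little weight in the query, and the approximation ratio absorbs their cost.

THEOREM 3.1. *There is an absolute constant $C$ with the following property. Let $\alpha>1$, let $n,Q,T$ be positive integers, and suppose*
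$$\nu=\Big\lfloor\frac{n}{C\log_2^8(2nQT)}\Big\rfloor\ge1.$$
*Put $\psi=\psi(\alpha,\nu)$ and $D=\lceil\log_2(T+1)\rceil$. There is a distribution over $n$-dimensional problems with $\mathcal W,\Phi(\mathcal S)\subseteq[0,1]^n$, deterministic $\alpha$-approximation oracles, and sequences $w_1,\dots,w_T\in\mathcal W$, on which every domain-blind black-box algorithm making at most $Q$ calls has*
$$\mathrm E\big[(1+\psi/16)\text{-regret}\big]\ \ge\ \frac{\min\{1,\psi\}}{8(D+3)}.$$

We construct the weight vectors in section 3.1 and the decisions and oracle in section 3.2. The theorem is proved in section 3.3.

**3.1. The weight vectors.** There are far more nodes than coordinates, so nodes must share groups of coordinates, which we call cells. To handle $\alpha$ close to 1, we need to give private cells to a changing set of up to $m$ nodes.

DEFINITION 3.2. *An $(m,k)$-*layout *for a set $V$ of nodes consists of a set of* cells, *a set $\Gamma(u)$ of exactly $k$ cells for each $u\in V$, and a family $\mathcal F$ of matchings. A* matching *is a set of pairs $(u,b)$ with $b\in\Gamma(u)$ in which no node or cell appears twice. We require the following.*

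(L1) *$\mathcal F$ contains the empty matching, is closed under deleting pairs, and contains only matchings with at most $m$ pairs.*

(L2) *If $M\in\mathcal F$ has fewer than $m$ pairs and $u$ is unmatched, then $M\cup\{(u,b)\}\in\mathcal F$ for some $b$.*

A single cell shared by all nodes gives a $(1,1)$-layout, which we call *trivial*. The next lemma follows from the method of [8]. We prove it in the appendix for completeness.

LEMMA 3.3. *If $D,m\ge1$ and $|V|\le2^D$, then $V$ has an $(m,D+3)$-layout with $32m(D+3)$ cells.*

Take the complete binary tree of depth $D$, with leaves numbered $0,\dots,2^D-1$ from left to right. A node at level $d$ is named by a $d$-bit string. Let $f(v)$ be the first leaf below $v$. Fix an $(m,k)$-layout, with family $\mathcal F_d$, for each level $d=1,\dots,D$. Different levels use disjoint sets of cells.

Each nonroot node $v$ has a *key* $\pi_v\in\{0,1\}^\kappa$. Its *ticket* is the concatenation $v\pi_v$. The ticket of the root is the empty string.

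Put $\ell=D+\kappa$. Let $h$ be a positive integer and $q$ a prime with $4\ell h\le q\le8\ell h$. We read a string $z$ of at most $\ell$ bits as the coefficients of a polynomial over $\mathbb F_q$, and let $E(z)\in\{0,1\}^{q^2}$ be the indicator vector of its graph. For distinct strings $z,z'$ of equal length,
$$E(z)\cdot E(z)=q,\qquad E(z)\cdot E(z')<\ell\le q/h. \tag{3.1}$$

A vector $w$ has one special coordinate $w[0]$. For each cell $b$ it also has a *mass* coordinate $\mu_b=\mu_b(w)$, a *name block* of $q^2$ coordinates, and a *ticket block* of $q^2$ coordinates.

For a leaf $t\ge1$, define $w_t$ as follows. Set $w_t[0]=1$. For each nonroot node $u$ on the path to $t$, including $t$ itself, and each $b\in\Gamma(u)$, give cell $b$ mass 1, name block $E(u)$, and ticket block $E(u\pi_u)$. All other coordinates are zero. Let
$$\mathcal W=\operatorname{conv}\{w_t:1\le t<2^D\}.$$
The online sequence is $w_1,\dots,w_T$.

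Given $w\in\mathcal W$, fix a representation $w=\sum_tp_tw_t$ as a convex combination, and let $p(u)$ be the total weight of the leaves below $u$. Then $\mu_b=\sum_{u:\,b\in\Gamma(u)}p(u)\le1$, and the masses at each level sum to $k$. Define the linear function
$$e_{u,b}(w)=\tfrac1q\,E(u)\cdot(\text{name block of cell }b\text{ in }w).$$
By (3.1), for $w\in\mathcal W$ and $b\in\Gamma(u)$,
$$p(u)\le e_{u,b}(w)\le p(u)+\mu_b/h. \tag{3.2}$$
Say that $u$ is *exposed* if $p(u)>\mu_b/h$ for some $b\in\Gamma(u)$. If $u$ is not exposed, then
$$e_{u,b}(w)\le2\mu_b/h\qquad\text{for every }b\in\Gamma(u). \tag{3.3}$$

LEMMA 3.4. *There is a polynomial-time procedure* LIST, *independent of the keys, that outputs at most $2h$ strings per cell on any input vector. If the input lies in $\mathcal W$, the output includes the ticket of every exposed node.*

*Proof.* Consider a cell $b$ at level $d$ with $\mu_b>0$. Let $Y_b\subseteq\mathbb F_q^2$ be the set of positions in its ticket block with value at least $\mu_b/h$. If $|Y_b|>qh$, skip the cell. Otherwise, output every $(d+\kappa)$-bit string whose graph lies in $Y_b$.

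By (3.1), any $2h$ distinct graphs cover at least $2hq-2h^2\ell>qh$ points. So fewer than $2h$ strings are output for this cell.

For an input in $\mathcal W$, the ticket block is nonnegative and sums to $q\mu_b$, so the cell is not skipped. If $b\in\Gamma(u)$ and $p(u)>\mu_b/h$, then the whole graph of $u\pi_u$ lies in $Y_b$.

For the running time we use the algorithm of Guruswami and Sudan [11]. Given a set $Y\subseteq\mathbb F_q^2$, it finds in time polynomial in $q$ all polynomials of degree less than $\ell$ that pass through more than $\sqrt{\ell|Y|}$ points of $Y$. This applies because $q>\sqrt{\ell qh}$. ∎

**3.2. Constructing the oracle.** For a node $v$, follow the path from the root to leaf $f(v)$. Let $\mathrm{Right}(v)$ consist of the right siblings of the left children on this path. It has at most one node per level, and the leaves below its nodes are exactly those greater than $f(v)$.

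A *feasible decision* consists of the ticket of a node $v$ and a tuple $M=(M_1,\dots,M_D)\in\mathcal F_1\times\dots\times\mathcal F_D$ in which every node of $\mathrm{Right}(v)$ is matched. Its unnormalized cost is
$$\tilde c(M,w)=\delta\,w[0]+\sum_{(u,b)\in M}e_{u,b}(w)+\varphi\sum_{b\text{ unmatched}}\mu_b(w). \tag{3.4}$$
Here $\delta>0$ and $\varphi\in\{0,2/h\}$ are parameters. Put
$$\gamma=2kD/h,$$
and assume $\gamma\le1/2$. By (3.2), on $\mathcal W$ we have $\delta\le\tilde c\le\delta+D+\gamma$. The actual cost is $c=\tilde c/Z$ with $Z=\delta+D+1$. So costs lie in $[0,1]$, as do all entries of $\Phi$. The formula for $\Phi$ does not involve the keys.

The oracle is given in Figure 3.1. It returns a feasible decision on every input.

> **Input:** $w\in\mathbb R^n$.
>
> 1. Among the root and the nodes whose tickets appear in LIST$(w)$, choose $v$ with the largest $f(v)$.
> 2. If $\varphi=0$, let $M$ be empty. Otherwise let $M$ minimize $\tilde c(M,w)$ over $\mathcal F_1\times\dots\times\mathcal F_D$.
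> 3. For each unmatched $u\in\mathrm{Right}(v)$, at level $d$ say:
>    - (a) if $|M_d|=m$, delete from $M_d$ the pair whose cell has the least mass;
>    - (b) add a pair $(u,b)$ to $M_d$, using (L2).
> 4. Return the ticket of $v$ together with $M$.

FIG. 3.1. *The oracle $A$. All choices are resolved by fixed rules that do not depend on the keys.*

LEMMA 3.5. *Suppose that $\varphi=2/h$ or $m=1$. If $\delta\ge\gamma/(m(\alpha-1))$, then $A$ is an $\alpha$-approximation oracle.*

*Proof.* Let $w\in\mathcal W$. After line 2, $\tilde c(M,w)$ is at most the unnormalized cost of every feasible decision. When $\varphi=0$, this is because the empty tuple costs $\delta$. It remains to bound the increase in line 3 at each level.

The masses at a level sum to $k$, so the cell freed in line 3(a) has mass at most $k/m$. Since $e_{u,b}\ge0$ on $\mathcal W$, the deletion raises the cost by at most $\varphi k/m$.

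The node $u$ inserted in line 3(b) has $f(u)>f(v)$, so its ticket is not in LIST$(w)$. By Lemma 3.4 it is not exposed. By (3.3), the insertion raises the cost by at most $(2/h-\varphi)\mu_b$, whichever cell $b$ is used.

The total at one level is therefore at most $2k/(hm)$ if $\varphi=2/h$. It is at most $2/h\le2k/(hm)$ if $\varphi=0$ and $m=1$. Over all levels the increase is at most $\gamma/m\le(\alpha-1)\delta$. Every decision costs at least $\delta$, so the lemma follows. ∎

The flat rate $\varphi=2/h$ is what makes the bound tight for $\alpha$ near 1. It makes insertions free, so the oracle pays only for deleting the lightest of $m$ pairs. The error falls by a factor $m$ while the dimension grows only linearly in $m$.

**3.3. Analysis.** Call a decision *stale* on period $t$ if its node $v$ has $f(v)<t$. In that case leaf $t$ lies below some $u\in\mathrm{Right}(v)$. This node is matched to a cell $b$, and $e_{u,b}(w_t)=1$. Hence
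$$\tilde c(M,w_t)\ge\delta+1\qquad\text{for every stale decision.} \tag{3.5}$$
On the other hand, $\mathrm{Right}(v)$ is empty when $v$ is the last leaf. So the ticket of that leaf with the empty tuple is feasible, and
$$\tilde c(\emptyset,w_t)=\delta+\varphi kD\qquad\text{for every }t. \tag{3.6}$$

LEMMA 3.6. *Suppose the construction has at most $n$ coordinates and the keys are independent and uniform, with $\kappa=\lceil\log_2(8n(Q+T))\rceil$. Then, with probability at least $7/8$, an algorithm that makes at most $Q$ calls plays only stale decisions.*

*Proof.* We may tell the algorithm everything except the keys. A *check* asks whether a given string is the ticket of a given node. By Lemma 3.4, a call to $A$ can be simulated with at most $2h$ checks per cell, and so with at most $n$ checks. A feasibility test takes one check. We also check the ticket of each decision played. In all there are at most $n(Q+T)$ checks.

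A check on period $t$, before $w_t$ is revealed, is *premature* if its node $v$ has $f(v)\ge t$. Consider a modified experiment in which every premature check is answered "no," and which stops after $n(Q+T)$ checks. The vectors $w_1,\dots,w_{t-1}$ involve only keys of nodes with $f(v)<t$. So in the modified experiment, everything that happens before $w_t$ is revealed is independent of the keys of nodes with $f(v)\ge t$. Each premature check therefore names the correct key with probability at most $2^{-\kappa}$. The probability that any of them does is at most $1/8$.

If none does, the two experiments are identical. In the real experiment, playing a feasible decision that is not stale is a correct premature check. ∎

*Proof of Theorem 3.1.* Choose the keys as in Lemma 3.6, so that $D+3\le\ell=O(\log(2nQT))$. Write $\varepsilon=\alpha-1$ and set $\delta=2/\psi$. We will choose positive integers $m,H$ with $mH^2\le\nu$ and put $h=4kDH$. Then $\gamma=1/(2H)\le1/2$.

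With either the trivial layout or that of Lemma 3.3, there are at most $32m\ell^2$ cells, and $q\le32\ell^3H$. So there are $O(mH^2\ell^8)$ coordinates. This is at most $n$ if $C$ is large enough, and we pad with zero coordinates.

We claim that the parameters can be chosen so that
$$\frac{\gamma}{m\varepsilon}\le\delta\qquad\text{and}\qquad\varphi kD\le\delta. \tag{3.7}$$

*Case 1: $\varepsilon\le1/\nu$.* Use Lemma 3.3 with $m=\nu$, and take $H=1$ and $\varphi=2/h$. Since $\psi\le\varepsilon\nu\le1$, we have $\gamma/(m\varepsilon)\le1/(2\psi)\le\delta$ and $\varphi kD=1/2\le\delta$.

*Case 2: $1/\nu<\varepsilon\le1$.* Use Lemma 3.3 with $m=\lceil1/\varepsilon\rceil\le\min\{\nu,2/\varepsilon\}$, and take $H=\lfloor\sqrt{\nu/m}\rfloor$ and $\varphi=2/h$. Since $\alpha\le2$,
$$\frac{\gamma}{m\varepsilon}\le\gamma=\varphi kD\le\sqrt{\frac m\nu}\le\sqrt{\frac2{\varepsilon\nu}}\le\frac2{\sqrt{\alpha\varepsilon\nu}}\le\delta.$$

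*Case 3: $\varepsilon>1$.* Use the trivial layout, and take $H=\lfloor\sqrt\nu\rfloor$ and $\varphi=0$. Since $\alpha\le2\varepsilon$,
$$\frac\gamma\varepsilon\le\frac1{\varepsilon\sqrt\nu}\le\frac2{\sqrt{\alpha\varepsilon\nu}}\le\delta.$$

This proves (3.7). In each case Lemma 3.5 shows that $A$ is an $\alpha$-approximation oracle.

By (3.5) and Lemma 3.6, the algorithm's expected average unnormalized cost is at least $\delta+7/8$. By (3.6), (3.7), and $\varphi kD\le1/2$, the unnormalized benchmark is at most
$$\Big(1+\frac\psi{16}\Big)(\delta+\varphi kD)\le\delta+\frac12+\frac\psi{16}\cdot2\delta=\delta+\frac34.$$
The expected regret is therefore at least $1/(8Z)$. Finally, $Z=2/\psi+D+1\le(D+3)/\min\{1,\psi\}$. ∎

**3.4. Opening the black box.** The oracle never has to produce a key on its own. It only verifies candidates that it has decoded from its input. We can therefore replace keys by digital signatures and publish the oracle's code.

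THEOREM 3.7. *Assume that one-way functions exist, and fix a rational $\alpha>1$ and $\zeta>0$. For each large security parameter $D$ there is a distribution over problems of dimension $n=\mathrm{poly}(D)$, each with a public string and a weight sequence, such that the following hold.*

(a) *Feasibility, $\Phi$, and an $\alpha$-approximation oracle are computable in polynomial time from the public string.*

(b) *For every polynomial $T=T(n)$, every probabilistic polynomial-time online algorithm that is given the public string has expected $n^{1/2-\zeta}$-regret at least $1/n$ for all large $D$.*

*Proof.* One-way functions yield a stateless signature scheme that is existentially unforgeable under adaptive chosen-message attacks [20], [10, section 6.4]. Pad the signatures of messages of at most $D$ bits to a common length $\kappa=\mathrm{poly}(D)$. The public string is the verification key. Let $\pi_v$ be a signature of $v$, and accept $v$ followed by any valid signature of $v$ as a ticket.

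Use the trivial layout with $\varphi=0$, $h=D^a$, and $\delta=\gamma/(\alpha-1)$, where $a\ge2$ is an integer constant. For large $D$ we have $\gamma\le1/2$ and $\delta\le1$. Line 2 of Figure 3.1 involves no search, so Lemmas 3.4 and 3.5 give (a).

A forger can simulate the online game by requesting the signatures in $w_t$ only when $w_t$ is to be revealed, reusing those it already has. A feasible decision that is not stale contains a signature of a node that has not been requested. Hence all decisions are stale except with negligible probability.

Let $\rho=1/(2\delta)=(\alpha-1)D^{a-1}/4$. By (3.5) and (3.6), the expected $\rho$-regret is at least $(1/2-o(1))/(D+2)$. The dimension is $n=1+D(1+2q^2)\ge D^5$, so this exceeds $1/n$ for large $D$. Also $n=O(D^{2a+a_0})$, where $a_0$ depends only on the signature scheme. If $a$ is large enough, then $\rho\ge n^{1/2-\zeta}$ for large $D$, which gives (b). ∎

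## 4. History-only algorithm.

As in [16], we maintain a possibly infeasible point $x_t$ that competes with $\alpha K$, and we play a random decision whose mean $y_t\in K$ costs essentially no more than $x_t$. Without access to $\mathcal W$, we can certify this comparison only on $w_1,\dots,w_{t-1}$.

To carry the comparison over to $w_t$, we write $w_t$ as a signed combination of past vectors plus a small remainder. The negative coefficients must then be paid for. We cancel small ones with a multiple of the sum of the past vectors. This is cheap, because on that sum the costs of $x_t$ and $y_t$ differ by only about $\alpha-1$ times the optimum. We charge the larger ones to $x_t$ as extra cost. Balancing the two payments produces $\sqrt{\alpha(\alpha-1)n}$.

THEOREM 4.1. *Let $\alpha\ge1$. Suppose $\|w\|\le1$ on $\mathcal W$ and $\|\Phi(s)\|\le R$ on $\mathcal S$. Put $N=3n\ln(1+T)$ and $\rho=\alpha+2\psi(\alpha,2N)$. With suitable parameters, the history-only algorithm of Figure 4.1 makes $\mathrm{poly}(n,T)$ calls and satisfies, on every sequence in $\mathcal W$,*
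$$\mathrm E[\rho\text{-regret}]\le9\alpha RN\,T^{-1/3}.$$
*If $2(\alpha-1)N\le\alpha$, and in particular if $\alpha=1$, another choice of parameters gives the bound $\alpha R\big(\sqrt{(N+1)/T}+5N/T\big)$.*

Apart from oracle calls, the algorithm uses linear algebra, multiplicative weight updates, and projections onto a ball intersected with explicit half-spaces. We treat these operations as exact. We also assume $w_t\ne0$, since a zero vector can be discarded.

**4.1. Expressing a weight vector through the past.** Fix $\sigma\ge1$ and define
$$B_0=\sigma^2I,\qquad\omega_t=\big(w_t^\top B_{t-1}^{-1}w_t\big)^{1/2},\qquad B_t=B_{t-1}+\frac{w_tw_t^\top}{\omega_t}.$$
The $\omega_t$ are regularized online $\ell_1$ Lewis weights [23]. For $i<t$, put
$$a_{ti}=\frac{w_i^\top B_{t-1}^{-1}w_t}{\omega_i},\qquad r_t=\sigma^2B_{t-1}^{-1}w_t.$$
Expanding $w_t=B_{t-1}B_{t-1}^{-1}w_t$ gives
$$w_t=r_t+\sum_{i<t}a_{ti}w_i. \tag{4.1}$$

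LEMMA 4.2. *The following hold.*

(a) *$\omega_t\le1/\sigma$, $\ \|r_t\|\le\sigma\omega_t$, and $|a_{ti}|\le\omega_t$.*

(b) *$\sum_t\omega_t\le N$.*

(c) *For every $i$, $\ \sum_{t>i}a_{ti}^2/\omega_t\le2$.*

*Proof.* The first two bounds in (a) follow from $B_{t-1}\succeq\sigma^2I$. The third follows from Cauchy–Schwarz, because $w_i^\top B_{t-1}^{-1}w_i\le w_i^\top B_{i-1}^{-1}w_i=\omega_i^2$.

For (b), let $\Lambda_t$ be the largest eigenvalue of $B_t$. Since $\omega_t\ge\|w_t\|/\sqrt{\Lambda_{t-1}}$, we have $\Lambda_t\le\Lambda_{t-1}+\sqrt{\Lambda_{t-1}}$. Hence $\sqrt{\Lambda_T}\le\sigma+T/2$. Also $\det B_t=(1+\omega_t)\det B_{t-1}$ and $\omega_t\le1$. Therefore
$$\sum_t\omega_t\le\sum_t\log_2(1+\omega_t)=\log_2\frac{\det B_T}{\det B_0}\le2n\log_2(1+T)\le N.$$

For (c), the Sherman–Morrison formula gives
$$w_i^\top\big(B_{t-1}^{-1}-B_t^{-1}\big)w_i=\frac{\omega_i^2a_{ti}^2}{\omega_t(1+\omega_t)}\ge\frac{\omega_i^2}2\cdot\frac{a_{ti}^2}{\omega_t}.$$
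Summed over $t>i$, the left side telescopes to at most $w_i^\top B_i^{-1}w_i\le\omega_i^2$. ∎

Fix $\beta\in(0,1]$. Let $\lambda=1/(2\beta)$ if $\beta<1$, and $\lambda=0$ if $\beta=1$. Define
$$b_{ti}=\max\{0,\,-a_{ti}-\beta\omega_t\},\qquad g_t=w_t+\sum_{i<t}b_{ti}w_i,$$
$$L_t=\sum_{i\le t}w_i,\qquad G_t=\sum_{i\le t}(g_i+\lambda w_i).$$
If $\beta=1$, every $b_{ti}$ is zero by Lemma 4.2(a). In general $b_{ti}\le a_{ti}^2/(4\beta\omega_t)$, since $x-y\le x^2/(4y)$ for $y>0$. By Lemma 4.2(c), in both cases
$$\sum_{t>i}b_{ti}\le\lambda,\qquad\text{and so}\qquad G_t=\sum_{i\le t}\xi_{ti}w_i\quad\text{with }1+\lambda\le\xi_{ti}\le1+2\lambda. \tag{4.2}$$

**4.2. Constructing the algorithm.** Fix $\eta>0$ and put
$$F_t(x)=x\cdot G_t+\frac{\|x\|^2}{2\eta},\qquad\Delta=\frac{\alpha^2R^2}{2\eta},\qquad\tau=\frac{\alpha R}T,\qquad J=\lceil32T^2\ln(T+1)\rceil.$$
We use the Hedge algorithm [6, Theorem 2.2]. With $t-1$ experts, $J$ rounds, and gains in an interval of length $4\alpha R$, its average gain is within $4\alpha R\sqrt{\ln(t-1)/(2J)}$ of that of the best expert. This quantity is at most $\tau/2$ for $t\le T+1$.

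> Let $P$ be the ball of radius $\alpha R$ about the origin. On period 1, play $A(0)$ and set $x_1=0$, $y_1=\Phi(A(0))$.
>
> On period $t\ge2$:
>
> 1. Let $x$ minimize $F_{t-1}$ over $P$. Start Hedge afresh on the experts $1,\dots,t-1$.
> 2. For $j=1,\dots,J$:
>    - (a) let $p^j$ be Hedge's distribution, $u^j=\sum_{i<t}p^j_iw_i$, and $s^j=A(u^j)$;
>    - (b) if $(\Phi(s^j)-x)\cdot u^j>\tau/2$, replace $P$ by $P\cap\{x':x'\cdot u^j\ge\Phi(s^j)\cdot u^j\}$ and return to line 1;
>    - (c) give each expert $i$ the gain $(\Phi(s^j)-x)\cdot w_i$.
> 3. Set $x_t=x$ and $y_t=\frac1J\sum_j\Phi(s^j)$. Play $s^j$ for a uniformly random $j$.

FIG. 4.1. *The history-only algorithm.*

Let $P_t$ be the value of $P$ when the decision of period $t$ is played. For the analysis, we also run the procedure for $t=T+1$.

LEMMA 4.3. *Each period takes at most $J\big(1+4T^2+16(1+2\lambda)T^3\eta/(\alpha R)\big)$ calls. The sets $P_t$ are convex, decrease with $t$, and contain $\alpha K$. The point $x_t$ minimizes $F_{t-1}$ over $P_t$, and*
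$$(x_t-y_t)\cdot w_i\ge-\tau\qquad\text{for all }i<t. \tag{4.3}$$

*Proof.* Each $u^j$ lies in $\mathcal W$ by convexity. So the half-space in line 2(b) contains $\alpha K$.

A cut removes every point within distance $\tau/2$ of $x$. By strong convexity, it raises $\min_PF_{t-1}$ by at least $\tau^2/(8\eta)$. By (4.2), $F_{t-1}$ varies by at most $2\alpha R(1+2\lambda)T+\Delta$ over the initial ball. This bounds the number of cuts, and hence the number of calls.

If the loop finishes without a cut, Hedge's average gain is at most $\tau/2$. So the average gain of each expert $i$, which is $(y_t-x_t)\cdot w_i$, is at most $\tau$. ∎

**4.3. Analysis.** Let $\mathrm{OPT}=\min_s\Phi(s)\cdot L_T$, attained at $s^*$, and put $z_t=x_t-y_t$. Since costs are nonnegative, (4.2) gives
$$\Phi(s^*)\cdot G_t\le(1+2\lambda)\mathrm{OPT}\qquad\text{for all }t\le T. \tag{4.4}$$

LEMMA 4.4. *We have*
$$\sum_{t=1}^Tx_t\cdot g_t\le\alpha(1+2\lambda)\mathrm{OPT}+\Delta+\frac\eta2\sum_{t=1}^T\|g_t\|^2+\lambda\tau T, \tag{4.5}$$
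*and, for every $t\le T$,*
$$z_t\cdot L_{t-1}\le2(\alpha-1)\mathrm{OPT}+\Delta+\tau T. \tag{4.6}$$

*Proof.* By (4.3), $x_{t+1}\cdot w_t\ge y_{t+1}\cdot w_t-\tau\ge-\tau$. Since $x_{t+1}\in P_t$, strong convexity gives
$$\begin{aligned}
F_t(x_{t+1})&=F_{t-1}(x_{t+1})+x_{t+1}\cdot g_t+\lambda\,x_{t+1}\cdot w_t\\
&\ge F_{t-1}(x_t)+\frac{\|x_{t+1}-x_t\|^2}{2\eta}+x_{t+1}\cdot g_t-\lambda\tau\\
&\ge F_{t-1}(x_t)+x_t\cdot g_t-\frac\eta2\|g_t\|^2-\lambda\tau.
\end{aligned}$$
Sum over $t$. We have $F_0(x_1)=0$, and by (4.4),
$$F_T(x_{T+1})\le F_T(\alpha\Phi(s^*))\le\alpha(1+2\lambda)\mathrm{OPT}+\Delta.$$
This proves (4.5).

For (4.6), let $\theta=\min_s\Phi(s)\cdot G_{t-1}$. Since $\alpha K\subseteq P_t$, we have $x_t\cdot G_{t-1}\le F_{t-1}(x_t)\le\alpha\theta+\Delta$. Since $y_t\in K$, we have $y_t\cdot G_{t-1}\ge\theta$. With (4.4), these give
$$z_t\cdot G_{t-1}\le(\alpha-1)(1+2\lambda)\mathrm{OPT}+\Delta.$$
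By (4.2) and (4.3), $z_t\cdot G_{t-1}\ge(1+\lambda)\,z_t\cdot L_{t-1}-\lambda\tau T$. Combining the two bounds and dividing by $1+\lambda$ proves (4.6). ∎

*Proof of Theorem 4.1.* By (4.1) and the definition of $b_{ti}$,
$$g_t+\beta\omega_tL_{t-1}=r_t+\sum_{i<t}\max\{0,\,a_{ti}+\beta\omega_t\}\,w_i.$$
The coefficients on the right lie in $[0,2\omega_t]$. Take the inner product with $z_t$, and use (4.3), Lemma 4.2(a), and $\|z_t\|\le2\alpha R$. This gives
$$-z_t\cdot g_t\le\omega_t\big(\beta\,z_t\cdot L_{t-1}+2\alpha R\sigma+2\tau T\big).$$
The expected cost on period $t$ is $y_t\cdot w_t\le y_t\cdot g_t=x_t\cdot g_t-z_t\cdot g_t$. Sum over $t$, and apply Lemmas 4.2(b) and 4.4 with $\tau T=\alpha R$. We obtain
$$\sum_ty_t\cdot w_t\le\big[\alpha+2\alpha\lambda+2\beta N(\alpha-1)\big]\mathrm{OPT}+\mathcal E,$$
where
$$\mathcal E=(N+1)\Delta+\frac\eta2\sum_t\|g_t\|^2+2\alpha R\sigma N+(3N+\lambda)\alpha R.$$

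If $2(\alpha-1)N\le\alpha$, take $\beta=1$. The bracket is then $\alpha+2(\alpha-1)N\le\rho$. Otherwise take $\beta=\sqrt{\alpha/(2(\alpha-1)N)}$. The bracket is then $\alpha+2\sqrt{2\alpha(\alpha-1)N}=\rho$. In both cases $\lambda\le N$.

Now take $\sigma=T^{2/3}$ and $\eta=\alpha RT^{-2/3}$. Lemma 4.2(a) gives $\|g_t\|\le1+T\omega_t\le2T^{1/3}$, and (4.2) gives $\sum_t\|g_t\|\le(1+\lambda)T$. So $\sum_t\|g_t\|^2\le2(1+\lambda)T^{4/3}$. The four terms of $\mathcal E$ are then at most $1$, $2$, $2$, and $4$ times $\alpha RNT^{2/3}$, respectively. This proves the first bound.

When $\beta=1$ we have $g_t=w_t$ and $\lambda=0$. Taking $\sigma=1$ and $\eta=\alpha R\sqrt{(N+1)/T}$ instead gives $\mathcal E\le\alpha R\sqrt{(N+1)T}+5\alpha RN$, which is the second bound. For both choices, Lemma 4.3 bounds the number of calls by a polynomial in $n$ and $T$. ∎

## 5. Conclusions and open problems.

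Access to the domain of the approximation algorithm is an essential hypothesis in the theorem of Kakade, Kalai, and Ligett. Without it, and for quasi-polynomially many periods and calls, the excess ratio grows from $\alpha-1$ to $\widetilde\Theta(\psi(\alpha,n))$.

Three questions remain. First, our bounds differ by logarithmic factors, which we have not tried to optimize. Second, we do not know whether the additive term in Theorem 4.1 can be of order $T^{-1/2}$ for all $\alpha$. Third, our hard problems are built for the purpose. It would be interesting to find the same gap for a natural problem, such as one over the $\ell_1$ metrics of Example 1.

## Appendix. Existence of layouts.

We prove Lemma 3.3, following the approach of [8]. Let $k=D+3$. Form $k$ groups of $32m$ cells, and let each node choose one cell from each group, independently and uniformly. Write $\Gamma(X)$ for the set of cells chosen by the nodes of $X$.

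Fix a set $X$ of $j\le2m$ nodes and reveal its $kj$ choices one at a time. Each repeats an earlier cell with conditional probability at most $1/16$. If $|\Gamma(X)|<2j$, there are more than $(k-2)j\ge kj/2$ repeats. This has probability at most $2^{kj}16^{-kj/2}=2^{-kj}$. There are at most $2^{Dj}$ sets of size $j$, and $\sum_{j\ge1}2^{-3j}<1$. So we can fix the choices such that
$$|\Gamma(X)|\ge2|X|\qquad\text{whenever }|X|\le2m. \tag{A.1}$$

For a matching $M$, let $\mathrm{sur}_M(X)$ be the number of unmatched cells in $\Gamma(X)$ minus the number of unmatched nodes in $X$. This is a submodular function of $X$. Let $\mathcal F$ consist of the matchings $M$ with $|M|\le m$ such that $\mathrm{sur}_M(X)\ge0$ whenever $|X|\le2m$.

The empty matching is in $\mathcal F$ by (A.1). Deleting a pair $(u,b)$ never decreases $\mathrm{sur}_M(X)$, because $u\in X$ implies $b\in\Gamma(X)$. This proves (L1).

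For (L2), let $M\in\mathcal F$ with $|M|<m$, and let $u$ be unmatched. Call $X$ *tight* if $|X|\le2m$ and $\mathrm{sur}_M(X)=0$. By (A.1), a tight set satisfies $0\ge2|X|-|M|-|X|$, so $|X|<m$. The union of two tight sets thus has size less than $2m$, and it is tight by submodularity. Hence the union $U$ of all tight sets that avoid $u$ is tight.

Since $\mathrm{sur}_M(U\cup\{u\})\ge0$, there is an unmatched cell $b\in\Gamma(u)\setminus\Gamma(U)$. Adding $(u,b)$ decreases $\mathrm{sur}_M(X)$ only if $u\notin X$ and $b\in\Gamma(X)$, and then only by one. Such an $X$ is not contained in $U$, so it is not tight. Therefore $M\cup\{(u,b)\}\in\mathcal F$. ∎
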